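# The worst structured noise for non-symmetric rank-one matrix estimation is Poisson

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician observes a rectangular rank-one matrix in additive noise and holds a vector having overlap $\epsilon$ with the left factor, such as the initialization of approximate message passing (AMP). Only the variance of the noise is known. We ask which noise makes the right factor hardest to estimate. At signal-to-noise ratio $\lambda$, we prove that the minimax mean-square error tends to $1/(1+\lambda\epsilon^2)$ and is attained by the first AMP iterate. The least favourable singular law is unique: it is the rectangular Poisson law with jump $\sqrt{\lambda(1-\epsilon^2)}$. Against an explicit noise with this law, no estimator improves on one matrix-vector product. For every other law, including that of Gaussian noise, an explicit correction does. Later iterates of the Gaussian AMP and the mismatched Bayes estimator have no worst-case guarantee. For the symmetric model with a general prior, we also find the worst-case state evolution.

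## I. Introduction and set-up

The classical reason for treating an unknown noise as Gaussian is caution. For a Gaussian input, Gaussian noise is the worst noise of given variance, and a receiver designed for it keeps its rate under other noises [3], [4]. Barbier et al. [2] and Fu et al. [1] studied the same assumption in rank-one matrix estimation, in the symmetric and non-symmetric cases respectively. They computed the error of procedures designed for Gaussian noise when the true noise is rotationally invariant.

Much is now known for a given noise spectrum. Spectral estimators are analyzed in [5] and AMP in [6]. In the symmetric case, the Bayes-optimal error is predicted by the replica method [7], [8], and orthogonal AMP is optimal among iterative algorithms [9]. In the non-symmetric case, an orthogonal AMP is conjectured to be optimal in [10], and its fixed points match the replica prediction of [11].

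All these works fix the noise law. We ask instead *which noise of unit variance is the worst, and what can be guaranteed against it.* To our knowledge this has not been considered before. The answer turns out to be the family that [1] uses as a numerical example, the rectangular Poisson laws of [12]. Our main contributions are:

- *(i)* the exact minimax error for the right factor, with a converse valid for all estimators;
- *(ii)* the uniqueness of the least favourable singular law;
- *(iii)* a proof that the Gaussian procedures of [1] lose every guarantee after their first step;
- *(iv)* a version for the symmetric model with general priors.

Two ideas come from earlier work on jamming. A jammer may imitate the transmitter [15]. Under quadratic loss, it should choose a noise for which the optimal estimator is linear, such as a sum of copies of the signal [13], [14]. Here the jammer imitates only the part of the spike that the statistician cannot predict, and the converse comes from a rotation symmetry among the copies.

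Let $u\in\mathbb R^n$ and $v\in\mathbb R^m$ be independent uniform unit vectors. The data are
$$
Y=\sqrt\lambda\,uv^{\mathsf T}+Z\in\mathbb R^{n\times m},\tag{1}
$$
where $\lambda>0$ is the signal-to-noise ratio (SNR) and $\alpha_n:=n/m\to\alpha\in(0,\infty)$. This is the model of [1], written with unit vectors. The statistician also receives a vector $r$, uniform among the unit vectors with $\langle r,u\rangle=\epsilon\in(0,1)$. It plays the role of the AMP initialization in [1].

We call $Z$ *admissible* if it is independent of $(u,v,r)$ and
$$
\mathbb E\|Z\|_{\rm F}^2\le n .
$$
Equality holds for i.i.d. $\mathcal N(0,1/m)$ entries. We assume neither invariance, nor a limiting spectrum, nor a bound on the operator norm. An estimator is any measurable $\hat v=\hat v(Y,r)$, and its mean-square error (MSE) and overlap are
$$
{\rm MSE}_n(\hat v,Z):=\mathbb E\|v-\hat v\|^2,\qquad 
{\rm Overlap}(\hat v):=\frac{|\langle \hat v,v\rangle|}{\|\hat v\|},
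$$
with ${\rm Overlap}(0):=0$. Projecting $v$ on the line spanned by $\hat v$ gives
$$
\|v-\hat v\|^2\ge 1-{\rm Overlap}(\hat v)^2.\tag{2}
$$

## II. Minimax estimator

***Definitions.*** The singular law of $Z$ is the empirical distribution of the $n$ eigenvalues of $(ZZ^{\mathsf T})^{1/2}$. For a law $\mu$ on $[0,\infty)$ and $x<0$, let
$$
M_\mu(x):=\int\frac{t^2\,\mu({\rm d}t)}{x-t^2},\qquad 
D_\mu(x):=\frac{(1+M_\mu(x))(1+\alpha M_\mu(x))}{x}.
$$
Thus $D_\mu$ is the D-transform of [5] in the variable $x=z^2$. For $\alpha\le1$, the rectangular R-transform $C_\mu$ is determined by $C_\mu(D_\mu(x))=M_\mu(x)$ for large $|x|$.

The *rectangular Poisson law with jump $s$* and unit variance, denoted $\mu_s$, is the law whose transform $M=M_{\mu_s}(x)$ satisfies
$$
xM=(1+M)(1+\alpha M)(1+s^2M),\qquad x<0.\tag{3}
$$
For $\alpha\le1$, this says that $C_{\mu_s}(z)=z/(1-s^2z)$. So $\mu_s$ is the law of [12] with rate $1/s^2$, dilated by $s$, and $\mu_1$ is the law used in the first experiment of [1]. Our proofs give existence and uniqueness of $\mu_s$ for every $\alpha$. Gaussian noise corresponds to $s=0$.

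### A. The saddle point

From now on,
$$
s:=\sqrt{\lambda(1-\epsilon^2)},\qquad \kappa:=\frac{\sqrt\lambda\,\epsilon}{1+\lambda\epsilon^2},\qquad q:=\frac{\lambda\epsilon^2}{1+\lambda\epsilon^2}.
$$
The number $s$ is the strength of the part of the spike orthogonal to $r$. Our estimator is the first AMP iterate,
$$
\hat v_1:=\kappa\,Y^{\mathsf T}r .
$$

To define the noise, let $K:=\lfloor (n-\sqrt n)/s^2\rfloor$ and $\delta^2:=1-s^2K/n$, so that $\delta^2\ge n^{-1/2}$ and $\delta\to0$. Set
$$
Z^\circ:=s\sum_{k=1}^K a_kb_k^{\mathsf T}+\delta W,\tag{4}
$$
where $a_k\sim\mathcal N(0,I_n/n)$, $b_k\sim\mathcal N(0,I_m/m)$ and $W_{ij}\sim\mathcal N(0,1/m)$ are all independent. This noise is bi-rotationally invariant, and $\mathbb E\|Z^\circ\|_{\rm F}^2=n$. The vanishing term $\delta W$ is a regularization of the kind used in [1], [2].

**Theorem 1 (Minimax error).**

*(i) For all $n,m$ and every admissible $Z$, we have ${\rm MSE}_n(\hat v_1,Z)\le 1-q$ and $\mathbb E\,{\rm Overlap}(\hat v_1)^2\ge q$.*

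*(ii) If $Z=Z^\circ$, every sequence of estimators satisfies ${\rm Overlap}(\hat v)\le\sqrt q+o(1)$ in probability.*

*Consequently, with suprema over admissible noises,*
$$
\lim_{n\to\infty}\inf_{\hat v}\sup_Z{\rm MSE}_n(\hat v,Z)=\lim_{n\to\infty}\sup_Z\inf_{\hat v}{\rm MSE}_n(\hat v,Z)=\frac1{1+\lambda\epsilon^2}.\tag{5}
$$

The converse rests on the following fact.

**Lemma 1 (Only one direction is informative).** *Let $Z=Z^\circ$. Let $f_n$ be measurable maps into $\mathbb R^m$ with $\|f_n(Y,r)\|\le1$ and $\langle f_n(Y,r),Y^{\mathsf T}r\rangle=0$ for all $(Y,r)$. Then $\langle f_n(Y,r),v\rangle\to0$ in probability.*

*Proof idea.* The part of the spike orthogonal to $r$ looks like one more term of the sum in (4). Rotating the $K+1$ terms among themselves does not change the data. So $v$ is a combination of $K+1$ vectors with a uniformly random coefficient vector, and only one direction of the coefficient space breaks this symmetry. That direction produces $Y^{\mathsf T}r$. Appendix A gives the full proof. ∎

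*Proof of Theorem 1.* (i) We have $v-\hat v_1=(1-q)v-\kappa Z^{\mathsf T}r$. The vector $v$ is centred and independent of $(Z,r)$. Since $r$ is uniform and independent of $Z$, we have $\mathbb E\|Z^{\mathsf T}r\|^2=\mathbb E\|Z\|_{\rm F}^2/n\le1$. The MSE is therefore at most $(1-q)^2+\kappa^2=1-q$, and (2) gives the bound on the overlap.

(ii) Given $v$, $r$ and the $a_k$, the vector $Z^{\circ\mathsf T}r$ has law $\mathcal N(0,\sigma^2I_m/m)$, where
$$
\sigma^2=s^2\sum_{k=1}^K\langle a_k,r\rangle^2+\delta^2\to1 .
$$
Hence ${\rm Overlap}(Y^{\mathsf T}r)\to\sqrt q$ in probability. Let $f_n$ be the component of $\hat v/\|\hat v\|$ orthogonal to $Y^{\mathsf T}r$, with $f_n=0$ if $\hat v=0$. Then
$$
{\rm Overlap}(\hat v)\le{\rm Overlap}(Y^{\mathsf T}r)+|\langle f_n,v\rangle|,
$$
and Lemma 1 proves (ii).

By (2) and boundedness of the overlap, every sequence of estimators has $\liminf{\rm MSE}_n(\hat v,Z^\circ)\ge1-q$. Together with (i), this gives (5). ∎

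The value (5) does not depend on $\alpha$, and the minimax direction $Y^{\mathsf T}r$ requires no knowledge of $\lambda$ or $\epsilon$. The value is unchanged if the noise must be bi-rotationally invariant. For such noises the computation in (i) holds for any fixed unit vectors $u,v,r$ with $\langle r,u\rangle=\epsilon$, so (5) is also the minimax error over signals.

Gaussian noise can be much easier. If $\lambda^2>\alpha$, the rescaled top singular vector, with its sign fixed by $r$, has limiting error $(\lambda+\alpha)/(\lambda^2+\lambda)$ for every $\epsilon>0$ [5]. At $\alpha=0.6$, $\lambda=4$ and $\epsilon^2=0.1$, this is $0.23$, whereas (5) is $0.71$.

### B. Uniqueness of the worst singular law

Any departure from (3) can be measured from the data and turned into a gain. Fix $x<0$ and define
$$
Q:=(xI-YY^{\mathsf T})^{-1},\qquad M:=\frac1n{\rm tr}(YY^{\mathsf T}Q),\qquad D:=\frac{(1+M)(1+\alpha_nM)}x .
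$$
The corrected estimator is
$$
\hat v_x:=\hat v_1+4|x|\,\Delta_x\,Y^{\mathsf T}Qr,\qquad 
\Delta_x:=\kappa\,\frac{D(1+s^2M)-M}{1-\lambda D}.\tag{6}
$$
It uses no knowledge of the noise law.

**Theorem 2 (Only the Poisson law is least favourable).** *For each $x<0$, uniformly over admissible noises,*
$$
{\rm MSE}_n(\hat v_x,Z)\le\frac1{1+\lambda\epsilon^2}-4|x|\,\mathbb E\Delta_x^2+O(n^{-1/2}).\tag{7}
$$
*If admissible noises $Z_n$ satisfy $\inf_{\hat v}{\rm MSE}_n(\hat v,Z_n)\to1/(1+\lambda\epsilon^2)$, then their singular laws converge weakly, in probability, to $\mu_s$.*

*Proof idea.* The inner product of the residual $v-\hat v_1$ with $Y^{\mathsf T}Qr$ is close to $\Delta_x$, and $\Delta_x=0$ is the empirical form of (3). Appendix B gives the full proof. ∎

In particular, the singular law of $Z^\circ$ tends to $\mu_s$, and Gaussian noise is not least favourable at any SNR. The law $\mu_1$ simulated in [1] is the least favourable one exactly when $\lambda=1/(1-\epsilon^2)$. At that SNR, with the noise realized as in (4), the first AMP iterate is already asymptotically Bayes-optimal. Theorem 2 is a necessary condition: we do not claim that every noise with singular law $\mu_s$ is least favourable.

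## III. Gaussian AMP and mismatched Bayes estimators

For spherical priors, the natural denoisers in the Gaussian AMP of [1] are linear. With fixed non-zero slopes, its $t$-th estimate of $v$ is $Y^{\mathsf T}p(YY^{\mathsf T})r$ for a polynomial $p$ of degree $t-1$.

The mismatched posterior, with assumed SNR $\lambda'>0$ and side information $r$, is
$$
P_{\rm mis}({\rm d}u',{\rm d}v'\mid Y,r)\propto e^{m\sqrt{\lambda'}\langle u',Yv'\rangle}P({\rm d}u'\mid r)P({\rm d}v'),
$$
where $P$ denotes the true prior. Let $Z_L$ be the bi-rotationally invariant noise with $\lfloor n/L^2\rfloor$ singular values equal to $L$ and all others zero. It is admissible.

**Proposition 1 (No guarantee after the first step).** *Let $Z=Z_L$, with $L$ large and fixed. The following bounds hold with probability tending to one, with constants $C$ independent of $L$.*

*(i) For each fixed non-constant polynomial $p$, ${\rm Overlap}(Y^{\mathsf T}p(YY^{\mathsf T})r)\le C/L^2$.*

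*(ii) For each $\lambda'>0$, a sample from $P_{\rm mis}$ satisfies $|\langle v',v\rangle|\le C\sqrt{\ln L/L}$.*

The proof is in Appendix C. Thus the first iterate of the Gaussian AMP is minimax, while each later iterate has worst-case overlap zero. By (ii), the mismatched posterior mean has worst-case MSE at least $1$, which is the error of the zero estimator.

## IV. Symmetric model with general priors

In the symmetric model we can also treat general priors, within a class of algorithms. We adopt the setting of [9]:
$$
Y=\frac{\sqrt\lambda}n\,x_*x_*^{\mathsf T}+Z.
$$
The entries of the signal $x_*$ and of the side information $\xi$ converge jointly, in Wasserstein-2 distance, to $(X,\Xi)$ with $\mathbb EX^2=1$. The independent noise $Z$ has Haar eigenvectors and bounded deterministic eigenvalues with limiting law $\rho\in\mathcal P$. Here $\mathcal P$ is the set of centred, compactly supported laws with unit variance and a Hölder continuous density.

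An *iterative algorithm* performs a fixed number of steps
$$
y^t=\Psi_t(Y)f_t(y^1,\dots,y^{t-1};\xi)+g_t(y^1,\dots,y^{t-1};\xi)
$$
and outputs $h_t(y^1,\dots,y^t;\xi)$. The continuous function $\Psi_t$ acts on the eigenvalues. The $C^1$ Lipschitz functions $f_t,g_t,h_t$ act entrywise. All of them may depend on $\rho$, but not on $n$.

Let $\eta_\gamma$ and ${\rm mmse}(\gamma)$ be the posterior mean and the minimum MSE of $X$ given $(\sqrt\gamma X+N,\Xi)$, with $N$ an independent standard Gaussian. As in [9], assume that $\eta_\gamma$ is $C^1$ and Lipschitz and that $0<{\rm mmse}(0)<1$. The divergence-free denoiser of [16] and its error are
$$
\bar\eta_\gamma(y;\xi):=\frac{\eta_\gamma(y;\xi)-\sqrt\gamma\,{\rm mmse}(\gamma)\,y}{1-\gamma\,{\rm mmse}(\gamma)},\qquad 
{\rm dmmse}(\gamma):=\Big(\frac1{{\rm mmse}(\gamma)}-\gamma\Big)^{-1}.
$$
For Gaussian noise, the optimal state evolution is $\gamma_{t+1}=\lambda(1-{\rm mmse}(\gamma_t))$. The worst case is obtained by replacing mmse with dmmse:
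$$
\gamma_0=0,\qquad\gamma_{t+1}=\lambda\big(1-{\rm dmmse}(\gamma_t)\big).\tag{8}
$$
This sequence increases to the smallest fixed point $\gamma_*$. Let $\rho_c$ be the centred Marchenko–Pastur (free Poisson) law with R-transform $z/(1-cz)$, and put $c_*:=\sqrt\lambda\,{\rm dmmse}(\gamma_*)$.

**Theorem 3 (Worst-case state evolution).**

*(i) Let $y^0=0$ and $y^{t+1}=\sqrt{\lambda/\gamma_{t+1}}\;Y\bar\eta_{\gamma_t}(y^t;\xi)$. For every $\rho\in\mathcal P$, the estimate $\eta_{\gamma_t}(y^t;\xi)$ has limiting MSE per entry equal to ${\rm mmse}(\gamma_t)$.*

*(ii) If $c_*<1$, then $\rho_{c_*}\in\mathcal P$, and for this law no iterative algorithm has limiting MSE below ${\rm mmse}(\gamma_*)$. With no condition on $c_*$, and for all but countably many $\lambda$, the supremum over $\rho\in\mathcal P$ of the infimal limiting MSE of iterative algorithms equals ${\rm mmse}(\gamma_*)$.*

*(iii) Suppose that the entries of $(x_*,\xi)$ are i.i.d. standard Gaussian pairs with correlation $\epsilon\in(0,1)$. For the Wishart noise $Z=c_*\sum_{k\le n/c_*^2}a_ka_k^{\mathsf T}-I/c_*$, every estimator, iterative or not, has limiting MSE at least*
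$$
{\rm mmse}(\gamma_*)=\frac{1-\epsilon^2}{1+\lambda\epsilon^2(1-\epsilon^2)}.
$$

Part (i) is an instance of the state evolution of [9]. The new content is the converse. The proofs are in Appendix D.

## V. Perspectives

Theorem 1 concerns the factor opposite to the side information. We have not determined the minimax error for $u$, nor for the full spike $uv^{\mathsf T}$. That problem behaves differently: no admissible noise makes the data useless for $u$, since the estimate $\epsilon r$ can be improved by an amount independent of the noise (Appendix B-C). It would also be interesting to treat general priors in the non-symmetric model, and to find when Theorem 3(ii) holds for all estimators.

## References

[1] T. Fu, Y. Liu, J. Barbier, M. Mondelli, S. Liang, T. Hou, "Mismatched estimation of non-symmetric rank-one matrices corrupted by structured noise," arXiv:2302.03306.

[2] J. Barbier, T. Hou, M. Mondelli, M. Sáenz, "The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation?" *NeurIPS*, 2022.

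[3] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory* 42, 1996.

[4] S. Diggavi, T. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory* 47, 2001.

[5] F. Benaych-Georges, R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.* 111, 2012.

[6] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," *Ann. Statist.* 50, 2022.

[7] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz, "Fundamental limits in structured principal component analysis and how to reach them," *PNAS* 120, 2023.

[8] J. Barbier, F. Camilli, Y. Xu, M. Mondelli, "Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise," *Phys. Rev. Research* 7, 2025.

[9] R. Dudeja, S. Liu, J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081 (numbering of the May 2024 version).

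[10] H. Chen, S. Liu, J. Ma, "Orthogonal approximate message passing algorithms for rectangular spiked matrix models with rotationally invariant noise," arXiv:2602.03283.

[11] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang, "Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise," arXiv:2610.16797.

[12] F. Benaych-Georges, "Infinitely divisible distributions for rectangular free convolution: classification and matricial interpretation," *Probab. Theory Related Fields* 139, 2007.

[13] E. Akyol, K. Viswanatha, K. Rose, "On conditions for linearity of optimal estimation," arXiv:1104.1217.

[14] E. Akyol, K. Rose, T. Başar, "On optimal jamming over an additive noise channel," arXiv:1303.3049.

[15] I. Csiszár, P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory* 37, 1991.

[16] J. Ma, L. Ping, "Orthogonal AMP," *IEEE Access* 5, 2017.

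[17] D. Guo, Y. Wu, S. Shamai, S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory* 57, 2011.

## Appendix A. Proof of Lemma 1

### A. An auxiliary model with exact symmetry

Let $r$ be uniform, let $\Pi:=I-rr^{\mathsf T}$, and let $(a_0,b_0)$ be a further independent copy of $(a_1,b_1)$. We may realize the signal as
$$
u=\epsilon r+\sqrt{1-\epsilon^2}\,w,\qquad w:=\frac{\Pi a_0}{\|\Pi a_0\|},\qquad v=\frac{b_0}{\|b_0\|}.
$$
Indeed, $(u,r)$ is then a rotationally invariant pair of unit vectors with inner product $\epsilon$, which determines its law. Define the auxiliary data
$$
\tilde Y:=\sqrt\lambda\,\tilde u\,b_0^{\mathsf T}+Z^\circ,\qquad\tilde u:=\epsilon r+\sqrt{1-\epsilon^2}\,a_0,
$$
and write $\tilde f:=f_n(\tilde Y,r)$. We first show that for each $t>0$ there is $c>0$ such that, for large $n$,
$$
\mathbb P\big(|\langle\tilde f,v\rangle|>t\big)\le e^{-cn}.\tag{9}
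$$

Let $A:=[a_0,\dots,a_K]$ and $B:=[b_0,\dots,b_K]$. Because $s=\sqrt{\lambda(1-\epsilon^2)}$,
$$
\tilde Y=\big(\sqrt\lambda\,\epsilon\,re^{\mathsf T}+sA\big)B^{\mathsf T}+\delta W,\qquad b_0=Be,\tag{10}
$$
where $e$ is the first coordinate vector of $\mathbb R^{K+1}$. Let $O$ be an independent Haar orthogonal matrix. Replacing $(A,B,e)$ by $(AO,BO,O^{\mathsf T}e)$ changes neither $\tilde Y$ nor $b_0$. Given $O$, the pair $(AO,BO)$ has the law of $(A,B)$. We may therefore assume that (10) holds with $e$ uniform on the unit sphere and independent of $(r,A,B,W)$.

Set $h:=\sqrt\lambda\,\epsilon\,e+sA^{\mathsf T}r$. Then
$$
\tilde Y=r(Bh)^{\mathsf T}+s\,\Pi AB^{\mathsf T}+\delta W,\qquad \tilde Y^{\mathsf T}r=Bh+\delta W^{\mathsf T}r.\tag{11}
$$
So $\tilde f$ is a function of $\mathcal G:=(h,r,\Pi A,B,W)$.

Given $r$, the vector $A^{\mathsf T}r$ has law $\mathcal N(0,I_{K+1}/n)$ and is independent of $\Pi A$. Hence $(e,h)$ is independent of $(r,\Pi A,B,W)$, and its law is invariant under simultaneous rotations of $e$ and $h$. It follows that, given $\mathcal G$, the vector
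$$
e_\perp:=e-\frac{\langle e,h\rangle}{\|h\|^2}\,h
$$
is rotationally invariant in the $K$-dimensional space $h^\perp$. Its norm is at most $1$. The standard bound on spherical caps gives
$$
\mathbb P\big(|\langle B^{\mathsf T}\tilde f,e_\perp\rangle|>t/4\;\big|\;\mathcal G\big)\le2\exp\Big(-\frac{Kt^2}{32\|B\|_{\rm op}^2}\Big).\tag{12}
$$
Since $\tilde f$ is orthogonal to $\tilde Y^{\mathsf T}r$, (11) also gives
$$
\langle\tilde f,b_0\rangle=\langle B^{\mathsf T}\tilde f,e_\perp\rangle-\delta\,\frac{\langle e,h\rangle}{\|h\|^2}\,\langle\tilde f,W^{\mathsf T}r\rangle.\tag{13}
$$

For a suitable constant $C_0$, the bounds
$$
\|B\|_{\rm op}\le C_0,\qquad\|W^{\mathsf T}r\|\le2,\qquad\|b_0\|\ge\tfrac12,\qquad\|h\|\ge\tfrac12
$$
all hold outside an event of probability exponentially small in $n$. The first is the usual bound for a Gaussian matrix with $K/m$ bounded. The others are chi-square bounds. For the last one, $\|h\|^2$ given $e$ stochastically dominates $(s^2/n)\chi^2_{K+1}$, whose mean tends to $1$.

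Under these bounds the last term of (13) has size at most $4\delta$, which is below $t/4$ for large $n$. Also $|\langle\tilde f,v\rangle|\le2|\langle\tilde f,b_0\rangle|$. Thus (12) proves (9).

### B. Back to the original model

Let $\mathsf P$ and $\tilde{\mathsf P}$ be the laws of $(Y,r,v)$ and $(\tilde Y,r,v)$. Use the original construction and condition on everything except $W$. Then $Y$ and $\tilde Y$ are Gaussian with the same covariance $(\delta^2/m)I$. By data processing,
$$
{\rm KL}(\mathsf P\|\tilde{\mathsf P})\le\frac{m\lambda}{2\delta^2}\,\mathbb E\|uv^{\mathsf T}-\tilde ub_0^{\mathsf T}\|_{\rm F}^2 .
$$
Using $|y-1|\le|y^2-1|$ for $y\ge0$, we find
$$
\mathbb E\|a_0-w\|^2=\tfrac1n+\mathbb E(\|\Pi a_0\|-1)^2\le\tfrac3n,\qquad\mathbb E\|b_0-v\|^2\le\tfrac2m .
$$
Moreover, $\|uv^{\mathsf T}-\tilde ub_0^{\mathsf T}\|_{\rm F}\le\|a_0-w\|\|b_0\|+\|b_0-v\|$. Therefore
$$
{\rm KL}(\mathsf P\|\tilde{\mathsf P})\le\frac{\lambda(3m/n+2)}{\delta^2}=O(\sqrt n).
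$$
For any event $E$, data processing applied to its indicator gives
$$
\mathsf P(E)\ln\frac1{\tilde{\mathsf P}(E)}\le{\rm KL}(\mathsf P\|\tilde{\mathsf P})+\ln2 .
$$
Take $E=\{|\langle f_n(Y,r),v\rangle|>t\}$. By (9), $\mathsf P(E)=O(n^{-1/2})$. ∎

## Appendix B. Computation of the correction

### A. Proof of (7)

The limits in (14) below are known for invariant noise with a compactly supported limiting spectrum [5], [10]. We derive them again because we need uniformity in $Z$. Write $S\approx S'$ if $S-S'$ has $L^2$ norm $O(n^{-1/2})$, uniformly in $Z$.

Let $z:={\rm i}\sqrt{|x|}$ and $H_Y:=\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix}$, and define $H_Z$ likewise. Then
$$
(z-H_Y)^{-1}=\begin{pmatrix}zQ&QY\\Y^{\mathsf T}Q&z(x-Y^{\mathsf T}Y)^{-1}\end{pmatrix}
$$
has norm at most $1/|z|$. The normalized traces of its diagonal blocks are
$$
\varphi:=\frac{1+M}z,\qquad\hat\varphi:=\frac{1+\alpha_nM}z .
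$$
Both $1+M$ and $1+\alpha_nM$ lie in $(0,1]$. Hence $\varphi\hat\varphi=D\in[-1/|x|,0)$, and
$$
1\le1-\lambda D\le1+\lambda/|x| .
$$

Let $G_Y$ and $G_Z$ be the $2\times2$ compressions of $(z-H_Y)^{-1}$ and $(z-H_Z)^{-1}$ to the vectors $(u,0)$ and $(0,v)$. Given $Z$, the entries of $G_Z$ are quadratic or bilinear forms of bounded matrices in independent uniform unit vectors. Their variances are therefore $O(1/n)$, and the off-diagonal ones are centred. The two resolvents differ by a bounded matrix of rank at most two, so their normalized block traces differ by $O(1/n)$. Thus $G_Z\approx{\rm diag}(\varphi,\hat\varphi)$.

The resolvent identity reads $G_Y=G_Z+\sqrt\lambda\,G_Z\begin{pmatrix}0&1\\1&0\end{pmatrix}G_Y$. As $G_Y$ is bounded,
$$
\begin{pmatrix}1&-\sqrt\lambda\,\varphi\\-\sqrt\lambda\,\hat\varphi&1\end{pmatrix}G_Y\approx\begin{pmatrix}\varphi&0\\0&\hat\varphi\end{pmatrix}.
$$
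The matrix on the left is bounded and has determinant $1-\lambda D\ge1$. Inverting it gives
$$
x\,u^{\mathsf T}Qu\approx\frac{1+M}{1-\lambda D},\qquad u^{\mathsf T}QYv\approx\frac{\sqrt\lambda\,D}{1-\lambda D}.\tag{14}
$$

Given $(u,v,Z)$, we have $r=\epsilon u+\sqrt{1-\epsilon^2}\,w'$ with $w'$ a uniform unit vector in $u^\perp$. The same variance bounds yield
$$
r^{\mathsf T}QYv\approx\frac{\epsilon\sqrt\lambda\,D}{1-\lambda D},\qquad 
x\,r^{\mathsf T}Qr\approx(1+M)\Big(\frac{\epsilon^2}{1-\lambda D}+1-\epsilon^2\Big)=\frac{(1+M)(1-s^2D)}{1-\lambda D}.
$$
Now use $YY^{\mathsf T}Q=xQ-I$, $\epsilon\sqrt\lambda=\kappa(1+\lambda\epsilon^2)$ and $\lambda=\lambda\epsilon^2+s^2$:
$$
\begin{aligned}
\langle v-\hat v_1,Y^{\mathsf T}Qr\rangle&=r^{\mathsf T}QYv-\kappa\,(x\,r^{\mathsf T}Qr-1)\\
&\approx\kappa\,\frac{(1+\lambda\epsilon^2)D-(1+M)(1-s^2D)+1-\lambda D}{1-\lambda D}=\Delta_x .
\end{aligned}
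$$
Finally, $\Delta_x$ is bounded, and $\|Y^{\mathsf T}Qr\|^2\le\sup_{t\ge0}t/(t+|x|)^2=1/(4|x|)$. Expanding the square in (6),
$$
{\rm MSE}_n(\hat v_x,Z)\le{\rm MSE}_n(\hat v_1,Z)-8|x|\,\mathbb E\Delta_x^2+4|x|\,\mathbb E\Delta_x^2+O(n^{-1/2}).
$$
Theorem 1(i) now gives (7).

### B. Identification of the singular law

Let $Z_n$ be as in Theorem 2, with random singular laws $\mu^{(n)}$. By (7), $\Delta_x\to0$ in probability for each $x<0$. Since $\kappa>0$ and $1-\lambda D$ is bounded,
$$
(1+M)(1+\alpha_nM)(1+s^2M)-xM\to0\quad\text{in probability}.
$$
Also $M=M_{\mu^{(n)}}(x)+O(1/n)$, by the rank bound above.

The bound $\mathbb E\int t^2\mu^{(n)}({\rm d}t)\le1$ makes the random measures $\mu^{(n)}$ tight. The map $\mu\mapsto M_\mu(x)$ is weakly continuous. So every subsequential limit in distribution almost surely satisfies (3) for all rational $x<0$, and hence for all $x<0$.

At most one probability measure does so. Indeed, $M_\mu(x)\in[-1,0]$, and on this interval the map
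$$
y\mapsto(1+y)(1+\alpha y)(1+s^2y)/x
$$
has Lipschitz constant below $1$ when $|x|$ is large. This determines $M_\mu$ on a half-line, and therefore determines $\mu$ by Stieltjes inversion. Thus $\mu^{(n)}\to\mu_s$ in probability. Taking $Z_n=Z^\circ$ also shows that $\mu_s$ exists. ∎

### C. The left factor

We justify the claim made in Section V. Take $x=-1$ and $d:=(xQ-(1+M)I)r$, so that $\|d\|\le1$. The estimates above give
$$
\langle u-\epsilon r,d\rangle\approx\tau:=\epsilon(1-\epsilon^2)(1+M)\frac{\lambda D}{1-\lambda D}.
$$
Hence $\epsilon r+\tau d$ has error at most $1-\epsilon^2-\mathbb E\tau^2+O(n^{-1/2})$.

For large $n$, Markov's inequality gives $\|Y\|_{\rm F}^2\le3n$ with probability at least $1/2$. On that event, Jensen's inequality gives $1+M\ge1/4$ and $1+\alpha_nM\ge1/(1+3\alpha_n)$. So $\mathbb E\tau^2$ is bounded below by a positive constant, uniformly over admissible noises.

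## Appendix C. Proofs for the mismatched estimators

All limits are in probability, as $n\to\infty$ with $L$ fixed.

### A. Gaussian AMP

Let $p$ have degree $d\ge1$. Decomposing $r$ as in Appendix B,
$$
\langle v,Y^{\mathsf T}p(YY^{\mathsf T})r\rangle=\epsilon\,u^{\mathsf T}p(YY^{\mathsf T})Yv+o(1).
$$
Substitute (1) and expand. Each term is a constant times a product of factors
$$
u^{\mathsf T}(ZZ^{\mathsf T})^iu,\qquad v^{\mathsf T}(Z^{\mathsf T}Z)^iv,\qquad u^{\mathsf T}(ZZ^{\mathsf T})^iZv,
$$
whose indices $i$ sum to at most $d$. Factors of the third kind tend to $0$. The first two equal $1$ for $i=0$, and tend to $L^{2i-2}$ and $\alpha L^{2i-2}$ for $i\ge1$. The limit of the inner product is thus $O(L^{2d-2})$.

The matrix $T:=YY^{\mathsf T}p(YY^{\mathsf T})^2$ is positive semidefinite, so
$$
\|Y^{\mathsf T}p(YY^{\mathsf T})r\|^2=r^{\mathsf T}Tr\ge(1-\epsilon^2)\tfrac1n{\rm tr}\,T+o(1)=(1-\epsilon^2)\,p(L^2)^2+o(1).
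$$
Since $|p(L^2)|$ has order $L^{2d}$, this proves Proposition 1(i).

### B. Mismatched posterior

Let $P_1$ and $P_2$ be the projections on the column and row spaces of $Z_L$. The maximum of $\langle u',Z_Lv'\rangle$ over the support of the prior given $r$ is $L\beta$, where $\beta:=\max\|P_1u'\|$. We have $\beta\ge\sqrt{1-\epsilon^2}$, because the range of $P_1$ contains a unit vector orthogonal to $r$.

Consider the pairs $(u',v')$ whose two components are within $1/L$ of those of a maximizer. By the covering bound for spheres, they have prior mass at least $(3L)^{-(n+m)}$. They satisfy $\langle u',Z_Lv'\rangle\ge L\beta-2$. Since $\|Y-Z_L\|_{\rm op}=\sqrt\lambda$,
$$
P_{\rm mis}\big(\langle u',Z_Lv'\rangle\le L\beta-C_1\ln L\big)\le(3L)^{n+m}e^{m\sqrt{\lambda'}(2+2\sqrt\lambda-C_1\ln L)}.
$$
This tends to $0$ for a large constant $C_1$ independent of $L\ge3$.

As $\langle u',Z_Lv'\rangle\le L\beta\|P_2v'\|$, a posterior sample satisfies $\|P_2v'\|\ge1-C_1\ln L/(L\beta)$ with probability tending to one. On the other hand, $\|P_2v\|^2\to\alpha/L^2$. The inequality
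$$
|\langle v',v\rangle|\le\|P_2v\|+\sqrt{1-\|P_2v'\|^2}
$$
proves Proposition 1(ii). ∎

## Appendix D. Proofs for the symmetric model

### A. Known results

Let $G_\rho(y):=\lim_{\zeta\downarrow0}\int\rho({\rm d}t)/(y+{\rm i}\zeta-t)$. We use two results of [9], for $\rho\in\mathcal P$. They are written here with $\gamma=\omega/(1-\omega)$ in place of the parameter $\omega$ of [9].

**(F1)** [9, Theorem 1, with $\Psi_t$ the identity.] Consider $y^{t+1}=Yf_t(y^t;\xi)$, with $C^1$ Lipschitz functions $f_t$ whose derivatives in $y$ have mean zero under the state evolution. Let $F_t$ be the limiting variable of $f_t(y^t;\xi)$. Then the entries of $y^{t+1}$ converge, jointly with those of $(x_*,\xi)$, to
$$
\sqrt\lambda\,\mathbb E[XF_t]\,X+(\mathbb EF_t^2)^{1/2}N,
$$
with $N$ a standard Gaussian independent of $(X,\Xi)$. This form of [9, (13)] uses that the spectral measure in the signal direction, with Stieltjes transform $G_\rho/(1-\sqrt\lambda G_\rho)$, has mean $\sqrt\lambda$ and variance $1$.

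**(F2)** [9, Proposition 1 and Theorem 2.] The smallest limiting MSE of an iterative algorithm with $t$ steps is ${\rm mmse}(\gamma^\rho_t)$. Here $\gamma_0^\rho=0$ and
$$
\gamma^\rho_{t+1}=\Gamma_\rho\Big(\frac1{{\rm dmmse}(\gamma_t^\rho)}-1\Big),\qquad 
\Gamma_\rho(p):=\Big(\int\frac{\rho({\rm d}y)}{p+|1-\sqrt\lambda\,G_\rho(y)|^2}\Big)^{-1}-1-p .
$$

Differentiation and Jensen's inequality show that $\Gamma_\rho$ is non-decreasing. The function mmse is continuous, and its derivative is minus the mean squared posterior variance [17]. Jensen's inequality then shows that dmmse is non-increasing. In particular, (8) increases to its smallest fixed point.

### B. Proof of (i) and (ii)

Write $\mathsf m={\rm mmse}(\gamma)$ and evaluate the denoisers at $y=\sqrt\gamma X+N$. We have
$$
\mathbb E\,\partial_y\eta_\gamma=\sqrt\gamma\,\mathsf m,\qquad\mathbb E[X\eta_\gamma]=\mathbb E\eta_\gamma^2=1-\mathsf m,\qquad\mathbb E[y\,\eta_\gamma]=\sqrt\gamma .
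$$
It follows that $\mathbb E\,\partial_y\bar\eta_\gamma=0$ and $\mathbb E[X\bar\eta_\gamma]=\mathbb E\bar\eta_\gamma^2=1-{\rm dmmse}(\gamma)$. By (F1) and induction, $y^t$ converges to $\sqrt{\gamma_t}X+N$ for $t\ge1$. This proves (i).

For (ii), fix $\gamma\ge0$, and set $p:=1/{\rm dmmse}(\gamma)-1$ and $c:=\sqrt\lambda/(1+p)$. The law $\rho_c$ has density
$$
\frac{\sqrt{4-(y-c)^2}}{2\pi(1+cy)}\quad\text{on }(c-2,c+2),
$$
together with an atom at $-1/c$ if $c>1$. It belongs to $\mathcal P$ if $c<1$.

The function $F:=1/G_{\rho_c}$ solves $y=F+1/(F-c)$. At $y=c+2\cos\psi$ with $\psi\in(0,\pi)$, we thus have $F=c+e^{{\rm i}\psi}$, and the density is $\sin\psi/(\pi|F|^2)$. Our choice of $c$ makes the following expression constant on the interval:
$$
p|F|^2+|F-\sqrt\lambda|^2=(1+p)|F-c|^2+\frac{\lambda p}{1+p}=1+p+\frac{\lambda p}{1+p}.
$$
Since $\frac1\pi\int_0^\pi2\sin^2\psi\,{\rm d}\psi=1$ and $p/(1+p)=1-{\rm dmmse}(\gamma)$, we obtain
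$$
\int_{c-2}^{c+2}\frac{\rho_c({\rm d}y)}{p+|1-\sqrt\lambda\,G_{\rho_c}(y)|^2}=\frac1{1+p+\lambda(1-{\rm dmmse}(\gamma))}.\tag{15}
$$
If $c_*<1$, take $\gamma=\gamma_*$. Then (15) says that $\Gamma_{\rho_{c_*}}(p)=\gamma_*$. By monotonicity, $\gamma_t^{\rho_{c_*}}\le\gamma_*$ for all $t$, and (F2) proves the first claim.

For the second claim, note that $\gamma_*$ is a non-decreasing function of $\lambda$, so it is continuous outside a countable set. Let $\lambda$ be a continuity point, let $\lambda_1>\lambda$, and take $\gamma:=\gamma_*(\lambda_1)$. Then
$$
\lambda(1-{\rm dmmse}(\gamma))<\gamma .
$$
Let $\rho^\zeta\in\mathcal P$ be the law of $(T+\zeta V)/\sqrt{1+\zeta^2}$. Here $T\sim\rho_c$, and $V$ is independent and centred, with unit variance and a smooth compactly supported density.

The Stieltjes transform of $\rho_c$ extends continuously to $(c-2,c+2)$. So $G_{\rho^\zeta}\to G_{\rho_c}$ pointwise on that interval as $\zeta\downarrow0$, and the densities converge too. Fatou's lemma and (15) give $\Gamma_{\rho^\zeta}(p)<\gamma$ for small $\zeta$. By monotonicity and (F2), no iterative algorithm beats ${\rm mmse}(\gamma)$ for this law. Letting $\lambda_1\downarrow\lambda$ and using (i) completes the proof of (ii).

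### C. Proof of (iii)

Here ${\rm dmmse}\equiv1-\epsilon^2$, so $\gamma_*=\lambda\epsilon^2$ and $c:=c_*=\sqrt\lambda(1-\epsilon^2)$. Put $r:=\xi/\sqrt n$ and write
$$
u:=x_*/\sqrt n=\epsilon r+\sqrt{1-\epsilon^2}\,a_0 .
$$
Let $A:=[a_0,a_1,\dots]$ collect $a_0$ and the vectors defining $Z$. With $e$ the first coordinate vector and $\bar A:=\lambda^{1/4}\epsilon\,re^{\mathsf T}+\sqrt c\,A$, we have
$$
Y+I/c=\bar A\bar A^{\mathsf T},\qquad\bar Ae=\lambda^{1/4}u .
$$
As in Appendix A, we may take $e$ uniform and independent of $(r,A)$. Given $(r,\bar A)$, its density on the sphere is then a function of $\langle e,\bar A^{\mathsf T}r\rangle$ only. So $\mathbb E[u\mid r,\bar A]$ is a multiple of $g:=\bar A\bar A^{\mathsf T}r$.

Every estimator is a function of $(r,\bar A)$. Its MSE is therefore at least
$$
\mathbb E\Big[\|u\|^2-\frac{\langle u,g\rangle^2}{\|g\|^2}\Big].
$$
Now $g=\sqrt\lambda\langle u,r\rangle u+r/c+Zr$. In probability, $\|u\|,\|r\|,\|Zr\|\to1$ and $\langle u,r\rangle\to\epsilon$, while $\langle Zr,u\rangle,\langle Zr,r\rangle\to0$. With $\ell:=c\sqrt\lambda=\lambda(1-\epsilon^2)$, this gives
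$$
c\langle u,g\rangle\to\epsilon(1+\ell),\qquad c^2\|g\|^2\to(1+\ell)(1+\epsilon^2\ell).
$$
The quantity inside the expectation thus tends to $(1-\epsilon^2)/(1+\epsilon^2\ell)$, and Fatou's lemma concludes the proof. ∎
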